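# Token Weights Need a Clock: Sharp Limits on Learning More and Forgetting Less

Claude

*Autonomous unpublished manuscript*

## Abstract

Token weightings for supervised fine-tuning (SFT) read the model's current probability of each demonstrated token. Forgetting is measured from the base model, which these weightings never consult. We determine what this costs in the proximal model behind InfoSFT.

At equal KL drift, the best fixed weighting guarantees exactly $1/\sqrt2$ of the optimal learning. At equal learning, its worst-case drift is $(1+o(1))L/(2\log L)$ times the optimum, where $L$ is the largest base surprisal. One simple weighting attains both bounds, while InfoSFT and DFT are exponentially worse in $L$. Both losses vanish if the weight may depend on elapsed time: an essentially unique closed-form schedule is Pareto optimal at every checkpoint. It starts like SFT and then concentrates on middle-confidence tokens. Finally, a fixed weighting can be exactly optimal at a single exchange rate between learning and drift. It must then have order $q\log\frac1q\log\log\frac1q\cdots$, which extends InfoSFT's surprisal factor.

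## 1 Introduction

Fine-tuning should bring a model closer to an expert while keeping it near its starting point. A popular approach multiplies each token's loss by a function of its probability $q$. Standard SFT uses the weight $1$, and DFT uses $q$ (Wu et al., 2025). Sabbaghi et al. (2026) derive the InfoSFT weight $q[\operatorname{logit}\bar p-\operatorname{logit}q]_+$, where $\bar p$ is the expert's average confidence. They argue that its shape is optimal for any KL budget (their Remarks 2.2 and 4.4).

Their derivation takes one proximal step, in which $q$ is the *base* probability. Their algorithm takes many steps, in which $q$ is the *current* probability. The difference matters for forgetting. A token that has climbed from $10^{-9}$ to $10^{-2}$ is expensive to push further, while one that started at $10^{-2}$ is nearly free. A fixed weighting treats the two alike. This leads to our question:

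> *How close to the optimal learning–forgetting frontier can a weighting stay if it cannot see where each token started?*

We keep the proximal model, iterate its update, and optimize over all weighting functions.

**Our contributions** are the following.

- **An exact schedule.** One time-dependent weight traces the whole frontier for every distribution of base likelihoods, without a reference model. It is unique up to the learning rate (Theorem 4.1).
- **Sharp limits for fixed weightings.** The optimal worst-case factors are $1/\sqrt2$ for learning and $(1+o(1))L/(2\log L)$ for forgetting (Theorem 4.3). The guarantees come from two inequalities for mixtures of arbitrary distributions (Theorem 4.2).
- **The origin of the surprisal factor.** A fixed weighting can be exactly optimal at one exchange rate, but never at two. Its weight on rare tokens is then forced to involve all the iterated logarithms (Theorem 4.4).

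### 1.1 Related Work

**Token weighting.** Sabbaghi et al. (2026) identify the proximal step that minimizes the population KL. This is the unconstrained endpoint of the frontier, and we show that rescaling it does not give the other points. Li et al. (2025) and Z. Wang et al. (2026) compare objectives by their initial rate of improvement. Hu et al. (2026) describe limiting distributions. We compare entire trajectories at matched drift or matched learning. For a deterministic expert, our schedule runs through the TaiLr weights of Ji et al. (2023), who obtained them from a total variation objective with a constant hyperparameter.

**Methods that keep the base model.** PriFT (K. Wang et al., 2026) takes its weights from a frozen model. SoFT (Jing et al., 2026) projects the base distribution onto a probability floor $\tau$. Its coefficient $(\tau-q)_+/(1-q)$ has the same form as our best fixed weighting, but is evaluated at the base probability.

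**Early stopping and regularization paths.** Ali et al. (2019) compare gradient flow with ridge regression up to a constant factor in risk. Paik et al. (2025) compare mirror descent with penalized objectives. On the simplex their envelopes assume a smooth loss and depend on the dimension. Our bounds concern the log loss only, but they are dimension-free, sharp, and optimal over all weightings. Obtaining a path by differentiating its optimality condition is standard (Rosset, 2004).

**Information geometry and iteration.** It is well known that natural gradient flow on the log loss follows the mixture line; see, for example, Sharon and Kuhnle (2026). Each frontier point solves a problem of Jeffreys-centroid type (Veldhuis, 2002; Nielsen, 2013). Embedding a map in a flow through Abel's equation is classical (Kuczma et al., 1990), and Szekeres (1962) treats maps of exponential growth. We claim none of these facts as new.

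## 2 Method

**Repeated proximal steps.** Each context has one demonstration $y^*\sim p^*$, with base probability $q=\pi_0(y^*)$ and expert probability $p=p^*(y^*)$. Consider a proximal step with reward $\Omega\,\mathbf 1\{y=y^*\}$ and KL coefficient $\beta$. It adds $\Omega/\beta$ to the log-odds of $y^*$ and rescales all other tokens by a common factor. The state of a context is therefore one number, $r=\pi(y^*)$.

As in Sabbaghi et al. (2026), the token weight is $w=r\Omega$. With small steps and time $t=\sum 1/\beta$, training follows

$$\frac{d}{dt}\operatorname{logit}r=\frac{w_t(r)}{r},\qquad\text{that is,}\qquad \dot r=(1-r)\,w_t(r),\quad r(0)=q. \tag{2.1}$$

**Learning and drift.** We grant InfoSFT its modelling approximation and assume that $\mathbb E[p\mid q]=\bar p$ for a known $\bar p\in(0,1]$. Moving a token from $q$ to $r$ then reduces $\mathrm{KL}(p^*\|\pi)$ in expectation by $g(q,r)$. It incurs the drift $\mathrm{KL}(\pi\|\pi_0)=c(q,r)$. Here

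$$g(q,r)=\bar p\log\frac rq+(1-\bar p)\log\frac{1-r}{1-q},\qquad c(q,r)=r\log\frac rq+(1-r)\log\frac{1-r}{1-q}.$$

Their averages over contexts are the *learning* $G$ and the *drift* $D$.

**Two fixed weightings.** Put $\theta=1-e^{-t}$. For InfoSFT, which requires $\bar p<1$, equation (2.1) gives

$$\operatorname{logit}r=(1-\theta)\operatorname{logit}q+\theta\operatorname{logit}\bar p.$$

This is also its one-step update with $1/\beta=\theta$, so our conclusions about InfoSFT hold in the original one-step model too. The weighting

$$w^{\rm mix}(r)=\frac{(\bar p-r)_+}{1-r}$$

instead gives $r=(1-\theta)q+\theta\bar p$. It is standard SFT when $\bar p=1$.

**The schedule.** We propose weight zero for $r\ge\bar p$, and otherwise

$$\boxed{\;w^*_t(r)=\left[\,1-t+\frac tr+\frac{(1+t)(1-\bar p)}{\bar p-r}\,\right]^{-1}\;} \tag{2.2}$$

**Remark 2.1.** At $t=0$ the schedule equals $w^{\rm mix}$, which is nearly flat on unlikely tokens. For $t>0$ and $\bar p<1$, the bracket is strictly convex and diverges at both ends. The weight then has a single peak, at
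$$r=\frac{\bar p}{1+\sqrt{(1-\bar p)(1+1/t)}},$$
which moves right during training. This agrees qualitatively with the finding of Sabbaghi et al. that SFT followed by InfoSFT gives their best AIME results.

**Remark 2.2.** For $\bar p=1$ the schedule is $r/(t+(1-t)r)$. It is exactly SFT at $t=0$ and exactly DFT at $t=1$. In between, it is TaiLr with its hyperparameter set to the elapsed time.

## 3 A Worked Example

We report no language-model experiments. The following values come from the formulas of Section 2 and equation (4.1). Take $\bar p=0.93$, with $q=10^{-4}$ in half of the contexts and $q=0.1$ in the rest. Both values satisfy the condition $q\le\bar p/e^2$ of Sabbaghi et al.

| Method | $10^{-4}$ moves to | $0.1$ moves to | Drift $D$ | Learning $G$ |
|---|---|---|---|---|
| InfoSFT, $\theta=0.1$ | 0.00033 | 0.152 | 0.0067 | 0.74 |
| $w^{\rm mix}$, $\theta=0.0047$ | 0.00447 | 0.104 | 0.0064 | 1.78 |
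| Schedule, $t=0.017$ | 0.00422 | 0.113 | 0.0063 | 1.80 |

InfoSFT spends almost all of its budget on the likelier token. The other two methods learn more than twice as much with less drift. Here $w^{\rm mix}$ is nearly optimal, and the next section finds its worst case.

## 4 Theory: The Value of a Clock

**Warmup.** Fix an exchange rate $s\ge0$. The function $s\,g(q,r)-c(q,r)$ is strictly concave in $r$. Its maximizer $r_s(q)$ solves

$$\operatorname{logit}r-s f(r)=\operatorname{logit}q,\qquad f(r):=\frac{\bar p}{r}-\frac{1-\bar p}{1-r}. \tag{4.1}$$

On this path, $s$ and the current probability determine the base probability. A clock can therefore stand in for the reference model.

### 4.1 Problem Formulation

An *instance* is a finitely supported law of $q$ on $(0,\bar p)$. A *rule* is any map $q\mapsto r(q)$, possibly chosen with knowledge of the instance. The largest possible learning is $G_{\max}=\mathbb E\,g(q,\bar p)$. A rule with $q\le r(q)<\bar p$ is *universal* if it is Pareto optimal for large $G$ and small $D$ in every instance.

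A *fixed weighting* is any positive continuous function on $(0,\bar p)$. A *schedule* is a positive continuous function of $(t,r)$ that is locally Lipschitz in $r$. A *checkpoint* is the rule produced by (2.1) at some time. We freeze a token if it reaches $\bar p$, since overshooting lowers $G$ and raises $D$. Thus $G$ and $D$ increase strictly until all tokens are frozen.

Now consider all instances with $q\ge e^{-L}$, and all competing rules $r$ with $0<G(r)<G_{\max}$.

- $\mathrm{Learn}_L(w)$ is the supremum of $\alpha$ such that there is always a checkpoint with $D\le D(r)$ and $G\ge\alpha\,G(r)$.
- $\mathrm{Forget}_L(w)$ is the infimum of $K$ such that there is always a checkpoint with $G\ge G(r)$ and $D\le K\,D(r)$.

The checkpoint is chosen in hindsight, so better early stopping cannot evade our lower bounds.

### 4.2 Exact Optimality with a Clock

**Theorem 4.1 (The optimal schedule).**

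(a) The universal rules are exactly the maps $r_s$ with $s\ge0$.

(b) The checkpoint of (2.2) at time $t$ is $r_t$. Hence $\mathrm{Learn}_L(w^*)=\mathrm{Forget}_L(w^*)=1$.

(c) If every checkpoint of a schedule is universal, then the schedule equals $s'(t)\,w^*_{s(t)}$ for some time change $s(t)$.

### 4.3 The Best Fixed Weighting

The guarantees for $w^{\rm mix}$ follow from a statement about arbitrary distributions.

**Theorem 4.2 (Mixture inequalities).** Let $P,Q,R$ be distributions on a finite set, with $Q>0$. Let $M=(1-\theta)Q+\theta P$ with $0<\theta\le1$. Write
$$G(R)=\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|R),\qquad D(R)=\mathrm{KL}(R\|Q).$$

(a) If $D(R)\le D(M)$, then $G(R)\le\sqrt2\,G(M)$.

(b) If $G(R)\ge G(M)$ and $P\le e^LQ$, then $D(M)\le(1+o(1))\frac{L}{2\log L}\,D(R)$ as $L\to\infty$. The $o(1)$ depends only on $L$.

Our main result shows that both factors are sharp and that no other fixed weighting improves them.

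**Theorem 4.3 (The price of a fixed weighting).** Fix $\bar p\in(0,1]$.

(a) We have $\mathrm{Learn}_L(w^{\rm mix})\ge1/\sqrt2$ for every $L$, and $\mathrm{Forget}_L(w^{\rm mix})\le(1+o(1))\frac{L}{2\log L}$.

(b) As $L\to\infty$, uniformly over all fixed weightings $w$,
$$\mathrm{Learn}_L(w)\le\frac1{\sqrt2}+o(1),\qquad \mathrm{Forget}_L(w)\ge(1-o(1))\frac{L}{2\log L}.$$

(c) InfoSFT has $\mathrm{Learn}_L=O(\sqrt L\,e^{-L/2})$ and $\mathrm{Forget}_L=\Omega(e^L/L)$. For DFT the corresponding bounds are $O(e^{-L/2})$ and $\Omega(e^L)$.

Part (b) comes from two conflicting demands. Very small budgets require a nearly flat weight on unlikely tokens. A flat weight, however, keeps pushing an extremely rare token after almost all of its learning has been collected.

**Remark.** Suppose that each step draws a fresh demonstration. The mean motion under standard SFT is then $\dot\pi=\mathbb E[e_{y^*}-\pi]=p^*-\pi$, where $e_{y^*}$ is the point mass at $y^*$. This is the mixture path, so Theorem 4.2 applies without any calibration assumption. Population SFT achieves at least $1/\sqrt2$ of the learning of *any* policy with the same drift, even one that knows $p^*$.

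### 4.4 Optimality at One Exchange Rate

Let $\Lambda(y)=\log y\cdot\log\log y\cdot\log\log\log y\cdots$, where the product continues as long as the factors exceed $1$.

**Theorem 4.4 (Iterated logarithms).** Fix $\bar p\in(0,1]$ and $s>0$.

(a) Some smooth fixed weighting has $r_s$ as a checkpoint.

(b) No fixed weighting has both $r_s$ and $r_{s'}$ as checkpoints if $0<s'\ne s$.

(c) Every fixed weighting with checkpoint $r_s$ satisfies $w(q)=\Theta\big(q\,\Lambda(1/q)\big)$ as $q\to0$.

On rare tokens, the weights of SFT, DFT and InfoSFT have orders $1$, $q$ and $q\log(1/q)$. These are the first three partial products of the weight that exact optimality requires.

## 5 Conclusion

A fixed weighting that sees only current probabilities loses, in the worst case, a factor $\sqrt2$ in learning and a factor of about $L/(2\log L)$ in drift. Letting it see the time removes both losses. The middle-confidence shape of InfoSFT does appear in the optimal solution, but with a peak that moves during training.

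These results concern the proximal model, with independently updated contexts and small steps. Apart from Theorem 4.2 and its application to population SFT, they assume constant $\mathbb E[p\mid q]$. The lower bounds are asymptotic in $L$ and use small budgets. How to set the clock for a network with shared parameters remains open.

## A Proofs

### Proof of Theorem 4.1

**(a)** We have $\partial_rg=f(r)$ and $\partial_rc=\operatorname{logit}r-\operatorname{logit}q$. On $(0,\bar p)$, the function $f$ is positive and decreasing. So the left side of (4.1) has positive derivative and maps $(0,\bar p)$ onto $(-\infty,\operatorname{logit}\bar p)$.

It follows that $r_s$ is a smooth increasing diffeomorphism of $(0,\bar p)$. Also, $s\mapsto r_s(q)$ increases strictly and continuously from $q$ toward $\bar p$. By strict concavity, $r_s$ is the unique maximizer of $sG-D$ on the support of any instance. Hence it is universal.

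Conversely, let $r$ be universal, and take an instance supported on $\{q,q'\}$. Choose $s$ with $G(r_s)=G(r)$. Pareto optimality gives $D(r)\le D(r_s)$, so uniqueness gives $r=r_s$ on $\{q,q'\}$. The value $r(q)$ determines $s$, so the same $s$ serves for every $q'$.

**(b)** Differentiate (4.1) along $s=t$ to get $\dot r\,\big[\frac1{r(1-r)}-tf'(r)\big]=f(r)$. Therefore

$$\frac{1-r}{\dot r}=\frac{1-r}{\bar p-r}+t\,\frac{\bar p-2\bar pr+r^2}{r(\bar p-r)}=1-t+\frac tr+\frac{(1+t)(1-\bar p)}{\bar p-r}.$$

Thus $r_t$ solves (2.1) with the weight (2.2). Given a competing rule, the checkpoint with the same learning has no larger drift. Both ratios are therefore $1$.

**(c)** By (a), the checkpoints are $\tilde r_t=r_{s(t)}$. For any fixed $q$,
$$s(t)=\frac{\operatorname{logit}\tilde r_t(q)-\operatorname{logit}q}{f(\tilde r_t(q))},$$
so $s$ is continuously differentiable. Differentiating $\tilde r_t=r_{s(t)}$ gives the claimed identity at every point $r_{s(t)}(q)$. These points fill $(0,\bar p)$. ∎

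### Proof of Theorem 4.2

At each point of the set, put $\rho=P/Q$, $z=R/Q$, $m=M/Q$ and $x=m-1$. Then $\theta\rho=x+\theta$. Define
$$\gamma(z)=\rho\log z-z+1,\qquad h(z)=z\log z-z+1,$$
so that $G(R)=\mathbb E_Q\gamma(z)$ and $D(R)=\mathbb E_Qh(z)$. We prove pointwise inequalities for $m,z>0$, and the boundary cases follow by limits. We use Fenchel's inequality

$$az\le h(z)+e^a-1\qquad(a\in\mathbb R). \tag{A.1}$$

**(a)** Let $\kappa=\sqrt2-1$. It suffices to prove

$$\theta\gamma(z)-\kappa h(z)\le\sqrt2\,\theta\gamma(m)-\kappa h(m), \tag{A.2}$$

because averaging gives $\theta[G(R)-\sqrt2\,G(M)]\le\kappa[D(R)-D(M)]\le0$.

Observe that $\theta\gamma(z)=x\log z-\theta(z-1-\log z)$. For fixed $m$ and $z$, both sides of (A.2) are therefore affine in $\theta$. Since $\rho\ge0$, we have $\theta\in[\max(0,-x),1]$. It remains to check the endpoints.

*Case $\theta=1$.* Here $\rho=m$, so $\gamma(z)\le\gamma(m)=h(m)$. The right side is $(\sqrt2-\kappa)h(m)=h(m)$, and $h(z)\ge0$.

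*Case $\theta=0$, $x\ge0$.* The left side is $x\log z-\kappa h(z)$. Its maximum over $z$ occurs at $z=e^u$, where $\kappa ue^u=x$. As a function of $x$, this maximum vanishes at $0$ and has derivative $u$.

The right side is $\sqrt2\,x\log(1+x)-\kappa h(1+x)$. It also vanishes at $0$, and its derivative is
$$U=\log(1+x)+\frac{\sqrt2\,x}{1+x}.$$
Now $U\ge(1+\sqrt2)x/(1+x)$ and $e^U\ge1+x$. Since $\kappa(1+\sqrt2)=1$, we obtain $\kappa Ue^U\ge x$. Hence $U\ge u$, and integration proves this case.

*Case $\theta=-x>0$.* Here $\rho=0$. Put $y=\theta/\kappa<5/2$. By (A.1) with $a=-y$, the left side is at most
$$\kappa(e^{-y}-1+y)\le\kappa\Big(\frac{y^2}2-\frac{y^3}6+\frac{y^4}{24}\Big)\le\kappa\Big(\frac{y^2}2-\frac{y^3}{16}\Big).$$
Next, $h(1-\theta)=\sum_{k\ge2}\frac{\theta^k}{k(k-1)}\le(\theta^2+\theta^3)/2$, and $\sqrt2-\kappa/2=1/(2\kappa)$. So the right side is
$$\sqrt2\,\theta^2-\kappa h(1-\theta)\ge\kappa\Big(\frac{y^2}2-\frac{\kappa^3y^3}2\Big).$$
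Since $\kappa<1/2$, this proves (A.2).

**(b)** Write $\Delta=\theta[\gamma(z)-\gamma(m)]$. We first show that

$$\Delta\le h(z)/2. \tag{A.3}$$

Let $y=\theta\gamma'(m)=(1-\theta)x/m$. Concavity of $\gamma$ and (A.1) give
$$\Delta\le y(z-m)\le\frac{h(z)}2+\frac{e^{2y}-1}2-ym.$$

- If $m\ge1$, then $0\le y\le1-1/m$. From $e^{2y}\le\frac{1+y}{1-y}$ we get $\frac{e^{2y}-1}2\le\frac y{1-y}\le ym$.
- If $m<1$, then $m\ge1-\theta$ gives $x\le y\le0$. Hence $\frac{e^{2y}-1}2\le y(1+y)\le ym$.

This proves (A.3). Now fix $\varepsilon\in(0,1/2)$. We strengthen (A.3) in two ranges of $m$, noting that $m\le e^L$.

*Large $m$.* Let $k=\frac12\log m\ge1$. We have $\log(z/m)\le kz/m-\log k$ and $m-1\le\theta\rho\le m$. With (A.1) at $a=\log m$, these give
$$\Delta=\theta\rho\log\frac zm+\theta(m-z)\le kz-(m-1)\log k+m\le\frac{h(z)}2+\frac{3m}2-(m-1)\log k.$$
So there is $m_\varepsilon\ge e^e$ such that, for $m_\varepsilon\le m\le e^L$,
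$$\Delta\le\frac{h(z)}2-(1-\varepsilon)\,m\log\log m\le\frac{h(z)}2-(1-\varepsilon)\frac{\log L}{L}\,h(m).$$
The last step uses $h(m)\le m\log m$ and the fact that $(\log u)/u$ decreases for $u\ge e$.

*The range $m\le m_\varepsilon$.* Apply (A.3) with the same $\rho$ and with $(1-\varepsilon)\theta$ in place of $\theta$. For $m'=1+(1-\varepsilon)x$, it gives $\theta[\gamma(z)-\gamma(m')]\le h(z)/(2(1-\varepsilon))$. Moreover, since $h(m)\le x^2$,
$$\theta[\gamma(m)-\gamma(m')]=\int_{1-\varepsilon}^1\frac{x^2(1-\theta u)}{1+ux}\,du\ge\frac{\varepsilon^2x^2}{2m_\varepsilon}\ge\frac{\varepsilon^2}{2m_\varepsilon}h(m).$$

For $L$ large in terms of $\varepsilon$ alone, both ranges therefore satisfy
$$\Delta\le\frac{h(z)}{2(1-\varepsilon)}-(1-\varepsilon)\frac{\log L}{L}\,h(m).$$
By hypothesis $\mathbb E_Q\Delta\ge0$. Thus $D(M)\le\frac{L}{2(1-\varepsilon)^2\log L}D(R)$, and $\varepsilon$ was arbitrary. ∎

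### Proof of Theorem 4.3

**(a)** Draw $q$ from the instance, and then draw a bit with mean $\bar p$, $q$ or $r(q)$. Call the three joint laws $P$, $Q$ and $R$. The two definitions of $G$ and $D$ agree, and $P\le e^LQ$. The checkpoints of $w^{\rm mix}$ are the mixtures with $\theta<1$.

If some checkpoint has drift $D(r)$, apply Theorem 4.2(a) to it. Otherwise all checkpoints have smaller drift, and their learning tends to $G_{\max}>G(r)$. For the second claim, apply Theorem 4.2(b) to the checkpoint with learning $G(r)$.

**A two-token test.** Parts (b) and (c) use the following estimate, which is the extremal case of Kantorovich's inequality. We leave the masses of instances unnormalized, since this changes no ratio.

Let $v(r)=(1-r)w(r)$. Take distinct $q_1,q_2\in[e^{-L},\bar p)$, and put $\omega_i=v(q_i)/(\bar p-q_i)$ and $k=\omega_2/\omega_1$. Then

$$\mathrm{Learn}_L(w)\le\frac{2\sqrt k}{1+k},\qquad\mathrm{Forget}_L(w)\ge\frac{(1+k)^2}{4k}. \tag{A.4}$$

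To prove this, let $I_i=(\bar p-q_i)^2/(q_i(1-q_i))$. As $\varepsilon\to0$, moving $q_i$ by $\varepsilon(\bar p-q_i)$ gives $g\sim\varepsilon I_i$ and $c\sim\varepsilon^2I_i/2$. Give $q_i$ the mass $1/(I_i\omega_i)$.

Under $w$, as $t\to0$, we have $G^2/D\to8/(\omega_1+\omega_2)$. Under $w^{\rm mix}$ the limit is $2(1/\omega_1+1/\omega_2)$. The quotient of these limits is $4k/(1+k)^2$. Comparing at equal small $D$, and then at equal small $G$, proves (A.4).

**(b)** Fix $\eta\in(0,1)$, let $L$ be large, and put $\delta=e^{-L}$. All error terms below are uniform in $w$.

Let $v_{\min}$ and $v_{\max}$ be the extremes of $v$ on $[\delta,1/L]$. If $v_{\max}>8Lv_{\min}$, then (A.4) applies with $k\ge4L$. It gives $\mathrm{Learn}_L\le L^{-1/2}$ and $\mathrm{Forget}_L\ge L$, which suffices. So assume $v_{\max}\le8Lv_{\min}$.

*Step 1: finding a slow token.* Let $T(x,y)=\int_x^y dr/v(r)$ be the travel time from $x$ to $y$. Put $n=\lceil\sqrt L\rceil$ and $b_j=L^{-3(n-j)-1}$ for $0\le j\le n$. Then $\log(1/b_j)=o(L)$, and in particular $b_j\ge2\delta$. We claim that some $j<n$ and $\xi\in[Lb_j,1/L]$ satisfy

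$$T\big(\xi,\ \xi+(1+\eta)b_j\big)\ge T(\delta,b_j). \tag{A.5}$$

Suppose not, and let $\mu_j=T(\delta,b_j)/b_j$. Each $\mu_j$ lies in $[1/(2v_{\max}),1/v_{\min}]$. Hence $\mu_n/\mu_0\ge1/(16L)$, and
$$T(\delta,Lb_j)\le\frac{Lb_j}{v_{\min}}\le\frac{16}{L}\,b_{j+1}\mu_j.$$
Cover $[Lb_j,b_{j+1}]$ by at most $b_{j+1}/((1+\eta)b_j)$ intervals of length $(1+\eta)b_j$ whose left endpoints lie in it. By assumption, each is crossed in time less than $b_j\mu_j$. Therefore
$$\mu_{j+1}\le\Big(\frac{16}L+\frac1{1+\eta}\Big)\mu_j.$$
So $\mu_n/\mu_0$ is exponentially small in $\sqrt L$, a contradiction.

*Step 2: the instance.* Take $\xi$ and $b=b_j$ from (A.5), and let $\tau=T(\delta,b)$. At time $\tau$, the token started at $\delta$ is at $b$. The token started at $\xi$ is at $\xi+\sigma b$ for some $0<\sigma\le1+\eta$.

Give $\xi$ the mass $\xi/b$ and give $\delta$ the mass $\lambda/L$, with $\lambda$ chosen below. Since $b/\xi\le1/L$ and $\xi\le1/L$, Taylor's theorem gives, uniformly for $0\le u\le4$,
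$$\frac\xi b\,g(\xi,\xi+ub)=\bar pu+o(1),\qquad\frac\xi b\,c(\xi,\xi+ub)=b\Big(\frac{u^2}2+o(1)\Big).$$
For $b'\in\{b,b/L\}$ we have $\log(b'/\delta)\sim L$. Thus
$$g(\delta,b')\sim\bar pL,\qquad c(\delta,b')\sim b'L,\qquad g(\delta,b)-g(\delta,b/L)\le\bar p\log L.$$
In both remaining steps, the competing rule sends $\delta$ to $b/L$ and $\xi$ to $\xi+ub$.

*Step 3: learning.* Take $\lambda=1+\sqrt2$ and $u=\sqrt{\sigma^2+2\lambda}-\eta$. The checkpoint at $\tau$ has drift $b(\sigma^2/2+\lambda+o(1))$. The competitor's drift is $b(u^2/2+o(1))$, which is smaller. Every checkpoint within the competitor's budget therefore precedes $\tau$, and
$$\mathrm{Learn}_L(w)\le\frac{\lambda+\sigma}{\lambda+\sqrt{\sigma^2+2\lambda}-\eta}+o(1).$$
The function $(\lambda+\sigma)/(\lambda+\sqrt{\sigma^2+2\lambda})$ increases in $\sigma\ge0$. Since $1+2\lambda=\lambda^2$, it equals $1/\sqrt2$ at $\sigma=1$. Hence $\mathrm{Learn}_L(w)\le1/\sqrt2+O(\eta)+o(1)$.

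*Step 4: forgetting.* Take $\lambda=L/\log L$ and $u=\sigma+1+\eta$. Relative to the checkpoint at $\tau$, the competitor loses at most $\bar p$ on the token $\delta$. It gains $\bar p(1+\eta)+o(1)$ on the token $\xi$.

Every checkpoint that learns as much as the competitor therefore comes after $\tau$, and has drift at least $(1-o(1))\,bL/\log L$. The competitor's drift is at most $b\,(2(1+\eta)^2+o(1))$. Thus
$$\mathrm{Forget}_L(w)\ge(1-o(1))\frac{L}{2(1+\eta)^2\log L}.$$
Since $\eta$ was arbitrary, (b) follows.

**(c)** Apply (A.4) with $q_1=e^{-L}$ and $q_2=\bar p/e^2$. Then $k=\Theta(e^L/L)$ for InfoSFT and $k=\Theta(e^L)$ for DFT.

Finally, the instances in (b) and (c) arise from actual pairs of expert and base distributions. They use only $q\le\bar p/e^2$. For each such $q$, take an expert on $\lceil1/\bar p\rceil$ tokens with $\sum_yp^*(y)^2=\bar p$. Let the base give probability $q$ to each of these tokens and the remainder to one further token. Then $\mathbb E[p\mid q]=\bar p$. ∎

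### Proof of Theorem 4.4

Let $F=F_s=r_s^{-1}$. By (4.1),

$$\operatorname{logit}F(r)=\operatorname{logit}r-sf(r). \tag{A.6}$$

So $F$ is a smooth increasing diffeomorphism of $(0,\bar p)$ with $F(r)<r$. As $r\to0$,

$$\log\frac1{F(r)}=\frac{s\bar p}r+\log\frac1r+O(1). \tag{A.7}$$

**(a)** Fix $q_0\in(0,\bar p)$. Choose a smooth $\psi\ge0$ with compact support in $(0,\bar p)$ and integral $1$, positive on $[F(q_0),q_0]$. Define $v$ by
$$\frac1{v(r)}=\sum_{k\in\mathbb Z}\psi(F^k(r))\,(F^k)'(r).$$
Since $F$ has no fixed point, every orbit meets $[F(q_0),q_0]$ and tends to the two ends of $(0,\bar p)$. The sum is therefore positive and locally finite. For every $q$,
$$\int_q^{r_s(q)}\frac{dr}{v(r)}=\sum_{k\in\mathbb Z}\int_{F^k(q)}^{F^{k-1}(q)}\psi=1.$$
Hence $w(r)=v(r)/(1-r)$ has checkpoint $r_s$ at time $1$.

**(b)** Checkpoints of a fixed weighting commute, so $F_s$ and $F_{s'}$ would commute. By (A.7),
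$$\log\log\frac1{F_s(F_{s'}(r))}\sim\frac{s'\bar p}r\qquad(r\to0).$$
The opposite order gives $s\bar p/r$. Hence $s=s'$.

**(c)** The travel time $\int_{F(r)}^r du/v(u)$ is constant in $r$. Differentiating gives $v(F(r))=F'(r)v(r)$. For $\Omega(r)=w(r)/r$, the derivative of (A.6) turns this into

$$\Omega(F(r))=\big[1-s\,r(1-r)f'(r)\big]\,\Omega(r)=\Big(\frac{s\bar p}r+O(1)\Big)\Omega(r)\qquad(r\to0). \tag{A.8}$$

Fix a small $r_*>0$. Every $q\le F(r_*)$ equals $F^n(q_0)$ for some $n\ge1$ and $q_0\in(F(r_*),r_*]$. Put $X_k=s\bar p/F^k(q_0)$. By (A.7),
$$\log X_{k+1}=X_k+\log X_k+O(1).$$
For $r_*$ small enough, $X_{k+1}\ge2X_k$, so $\sum_k(\log X_k)/X_k$ is bounded uniformly in $q$. Also, $\Omega(q_0)$ is bounded above and away from zero. Iterating (A.8) therefore gives
$$\Omega(q)=\Theta\Big(\prod_{k<n}X_k\Big).$$

Now set $Y_n=1/q$ and $Y_k=\log Y_{k+1}$. We show by downward induction that
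$$X_k\le Y_k\le X_k+2\log X_k\qquad(k<n).$$
The ratio $Y_{k+1}/X_{k+1}$ equals $1/(s\bar p)$ when $k+1=n$. Otherwise it lies in $[1,2]$ by the induction hypothesis. In both cases $Y_k=X_k+\log X_k+O(1)$, with a constant independent of $r_*$. For $r_*$ small enough, this error is at most $\log X_k$ in absolute value, which completes the induction.

It follows that $\prod_{k<n}Y_k/X_k=\Theta(1)$. The numbers $Y_{n-1},\dots,Y_0$ are the first $n$ iterated logarithms of $1/q$, and all exceed $1$. Since $Y_0$ is bounded, the remaining factors of $\Lambda(1/q)$ have a bounded product. Therefore $w(q)=q\,\Omega(q)=\Theta\big(q\,\Lambda(1/q)\big)$. ∎
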